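# A Distributed Approximation Algorithm with the Optimal Exponent for the Fractional Total Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well the fractional total dominating set problem can be approximated in a given number of synchronous rounds on graphs of maximum degree at most $\Delta$. Wang and Wang obtained the ratio $k(1+\Delta^{1/k})\Delta^{1/k}$ in $4k^2+O(k)$ rounds. We give a deterministic algorithm with ratio $1+2\Delta^{1/k}+2\ln\Delta$ that takes $4k^2+2k+1$ rounds and does not need to know $\Delta$. We also determine the optimal exponent of $\Delta$ for every number of rounds. An explicit recurrence defines rational numbers $\beta_0,\beta_1,\ldots=1,\frac23,\frac47,\frac{12}{23},\frac{12}{25},\ldots$ with the following property. If $\Delta$ is known, our algorithm attains the ratio $(T+2)\Delta^{\beta_T}$ in $2T+1$ rounds. No algorithm with $2T+2$ rounds, even a randomized one with unbounded messages, has a ratio below $\Delta^{\beta_T}/(240(T+3)^3)$. The same exponents hold for the ordinary fractional dominating set problem, with one round fewer.

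**Keywords:** distributed algorithm; approximation; total domination; communication rounds; lower bound

**MSC:** 05C69; 68W15; 68W25

## 1. Introduction

A *dominating set* of a graph is a set of vertices that contains a neighbor of every vertex outside it. If it also contains a neighbor of each of its own members, it is a *total dominating set* (TDS) [2,3]. Such sets model the placement of servers in a network in which every node, including each server, must be next to a server. In a *fractional* TDS, the vertices receive nonnegative values whose sum over every open neighborhood is at least 1. Its size is the sum of all the values.

When the network computes the solution itself, the main question is what approximation ratio a given number of communication rounds allows. Wang and Wang [1], building on Kuhn and Wattenhofer [4], computed a fractional TDS with ratio $k(1+\Delta^{1/k})\Delta^{1/k}$ in $k(4k+2)+O(k)$ rounds. Here $k$ is a positive integer and $\Delta$ is the maximum degree.

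In this paper, we improve this theorem and show that the improved exponent is best possible. First, we obtain the ratio
$$1+2\Delta^{1/k}+2\ln\Delta$$
in $k(4k+2)+1$ rounds, deterministically and without knowledge of $\Delta$ (Theorems 2 and 3). This is smaller than the ratio in [1] for all $k\ge2$ and all $\Delta$. For fixed $k$, it has the order of the square root of that ratio.

Second, let $\rho^*(r,\Delta)$ be the best ratio attainable in $r$ rounds on graphs of maximum degree at most $\Delta$, when $\Delta$ is known. For the numbers $\beta_T$ defined in Section 3, Theorems 2–4 show that, for all $T\ge0$ and $\Delta\ge2$,
$$\frac{\Delta^{\beta_T}}{240(T+3)^3}\ \le\ \rho^*(2T+2,\Delta)\ \le\ \rho^*(2T+1,\Delta)\ \le\ (T+2)\,\Delta^{\beta_T}. \tag{1}$$
Thus the optimal ratio is determined up to a constant factor for every constant number of rounds. Table 1 lists the first values. Without knowledge of $\Delta$, two more rounds give the same upper bound.

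**Table 1.** The optimal ratio for fractional TDS when $\Delta$ is known.

| Rounds $r$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 |
|---|---|---|---|---|---|
| $\rho^*(r,\Delta)$ | $\Theta(\Delta)$ | $\Theta(\Delta^{2/3})$ | $\Theta(\Delta^{4/7})$ | $\Theta(\Delta^{12/23})$ | $\Theta(\Delta^{12/25})$ |

The optimal exponent for $r$ rounds is $(2+o(1))/\sqrt r$. Consequently, a ratio $\rho$ with $(\ln\Delta)^{\omega(1)}\le\rho\le\Delta^{o(1)}$ takes $(4+o(1))(\ln\Delta/\ln\rho)^2$ rounds when $\Delta$ is known. For randomized algorithms, this also holds for integral solutions (Corollary 2).

Section 2 reviews earlier work. Section 3 introduces the model, the linear programs and the numbers $\beta_T$. Section 4 presents and analyzes the algorithm, and Section 5 proves the lower bound. Section 6 concludes with open questions.

## 2. Related Work

Jia et al. [5] gave a randomized $O(\log\Delta)$-approximation for the dominating set problem in $O(\log n\log\Delta)$ rounds, where $n$ is the number of vertices. Kuhn and Wattenhofer [4] gave the first nontrivial constant-round approximation. For the fractional problem with known $\Delta$, they obtained the ratio $k(\Delta+1)^{2/k}$ in $2k^2$ rounds. For unknown $\Delta$, they obtained the ratio $O(k\Delta^{2/k})$ in $4k^2+O(k)$ rounds, and [1] adapts this second algorithm to total domination. In terms of the number $r$ of rounds, the two exponents are asymptotically $2\sqrt2/\sqrt r$ and $4/\sqrt r$.

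Kuhn et al. [6] obtained the ratio $\Delta^{O(1/k)}$ in $O(k^2)$ rounds by an algorithm for general covering and packing programs. It reaches a constant ratio in $O(\log^2\Delta)$ rounds, which our algorithm does not. Ji et al. [7], generalizing Grunau et al. [8], recently obtained an integral dominating set with expected ratio $O(k\Delta^{2/k})$ in $O(k^2)$ rounds. Better bounds are known for sparse programs [9] and sparse graph classes [10].

The closest published lower bound is that of Kuhn et al. [11]; see also [12]. It excludes ratios below $\Delta^{\Omega(1/r)}/r$ in $r$ rounds, which leaves a gap between exponents of order $1/r$ and $1/\sqrt r$. Chang and Li [13] and Fleming et al. [14] proved lower bounds that are logarithmic in $n$ for integral solutions with ratios below $\ln\Delta$. We know of no earlier work that determines the optimal exponent for each $r$.

We use several existing ideas. The white and black vertices and the comparison with a dual solution come from [1,4], and the charging argument follows the dual-fitting analysis of the greedy algorithm [15]. Multiplicative updates for positive linear programs go back to Luby and Nisan [16], and geometrically growing dual bids appear in [17]. In the lower bound, covering graphs are used as in [18], and lifts of large girth as in [11,12]. Göös et al. [19] also build hard instances inductively, by unfolding and mixing graphs, for a different problem.

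## 3. Preliminaries

Firstly, we fix the notation and the model. The network $G=(V,E)$ is a simple graph with $n$ vertices, no isolated vertex, and maximum degree at most $\Delta$, where $\Delta\ge2$. We write $N(v)$ for the open neighborhood of $v$, $\delta(v)=|N(v)|$, and $s_+=\max\{s,0\}$.

Each vertex initially knows its degree and numbers its incident edges. In one round it may send a message to each neighbor. Local computation is free. In the lower bound and in the definition of $\rho^*$, an algorithm may also use random bits, messages of any size, distinct identifiers from $\{1,\ldots,n\}$, and the values of $n$ and $\Delta$. Its output must always be feasible, and its ratio is measured in expectation.

Secondly, the relaxation of the TDS problem and its dual are
$$\min\Big\{\sum_v x(v):\ \sum_{v\in N(u)}x(v)\ge1\ \ \forall u,\ \ x\ge0\Big\},\qquad
\max\Big\{\sum_u y(u):\ \sum_{u\in N(v)}y(u)\le1\ \ \forall v,\ \ y\ge0\Big\}.$$
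Let $\gamma^*$ be their optimal value, and let $\gamma_t\ge\gamma^*$ be the minimum size of a TDS. We prove the upper bounds against $\gamma^*$ and the lower bound against $\gamma_t$, so all of them hold for either benchmark. By weak duality, every $y\ge0$ satisfies
$$\sum_u y(u)\le\gamma^*\cdot\max_v\sum_{u\in N(v)}y(u). \tag{2}$$

Finally, we define the exponents. For $\beta\in[0,1]$, let $p_0(\beta)=1$ and, for $m\ge1$,
$$p_m(\beta)=\max\Big\{p\le1:\ \sum_{t<m}\big(\beta+p-p_t(\beta)\big)_+\le1-\beta\Big\}. \tag{3}$$

**Lemma 1.** *The following statements hold.*

*(i) We have $p_0\ge p_1\ge\cdots$ and $\sum_{t<m}(\beta+p_m-p_t)_+\le1-\beta$, with equality if $p_m<1$.*

*(ii) For each $T\ge0$, the equation $p_T(\beta)=\beta$ has a unique solution $\beta_T\in(0,1]$, and it is rational.*

*(iii) For each integer $k\ge1$, we have $\beta_T>1/k$ if $T<(k-1)(2k-1)$, and $\beta_T\le1/k$ if $T\ge k(2k-1)$. In particular, $1/\beta_T=\sqrt{T/2}+O(1)$.*

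**Proof of Lemma 1.** The sum in (3) is continuous and nondecreasing in $p$, vanishes for small $p$, and is nondecreasing in $m$. This gives (i).

The last terms of this sum are the largest, so (3) can be rewritten as
$$p_m=\min\Big\{1,\ \min_{1\le j\le m}\frac{1-\beta+p_{m-1}+\cdots+p_{m-j}}{j}-\beta\Big\}.$$
By induction, $p_m$ is a continuous, nonincreasing, piecewise linear function of $\beta$ with rational coefficients, and $p_m(0)=1$. Thus $p_T(\beta)-\beta$ is strictly decreasing, positive at 0 and nonpositive at 1. This gives (ii).

For (iii), put $\beta=1/k$, $h=2k-1$ and $\eta=\beta/h$, so that $\sum_{i\ge1}(\beta-i\eta)_+=1-\beta$. We show by induction that
$$1-m\eta\le p_m\le1+\beta-m\eta .$$
The lower bound holds because $p=1-m\eta$ is admissible in (3). The upper bound is trivial for $m\le h$. If it failed for some $m>h$, then $\beta+p_m-p_{m-i}>\beta-i\eta$ for $1\le i\le h$, contradicting (i). Hence $p_T(1/k)>1/k$ for $T<(k-1)h$, and $p_T(1/k)\le1/k$ for $T\ge kh$. $\square$

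For example, $\beta=\frac47$ gives $(p_0,p_1,p_2)=(1,\frac67,\frac47)$, so $\beta_2=\frac47$. The other entries of Table 1 are checked in the same way.

## 4. Algorithm for the TDS Problem

The algorithms in [1,4] use two nested loops and treat one range of degrees at a time. Our algorithm has a single loop. Each uncovered vertex makes a bid that grows with time, and each vertex multiplies its value by the sum of the bids it receives, provided that this sum exceeds 1. In this way, several ranges of degrees make progress at once.

Each vertex $v$ uses an estimate $\hat\Delta(v)$. If $\Delta$ is known, then $\hat\Delta(v)=\Delta$. Otherwise, $\hat\Delta(v)=\max_{u\in N(v)}\delta(u)$. In both cases, $\delta(v)\le\hat\Delta(u)\le\Delta$ whenever $u\in N(v)$. Therefore, using (2),
$$\sum_{u\in N(v)}\frac1{\hat\Delta(u)}\le1\qquad\text{and}\qquad\sum_{u\in V}\frac1{\hat\Delta(u)}\le\gamma^*. \tag{4}$$

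The bids are controlled by a *schedule* $\alpha_0\ge\cdots\ge\alpha_T=0$. We use two schedules.

- The *exact schedule* with parameter $T$ is $\alpha_t=p_t(\beta_T)-\beta_T$.
- The *uniform schedule* with parameter $k$ has $T=k(2k+1)$ and $\alpha_t=1-t/T$.

---

**Algorithm 1** Fractional TDS by multiplicative bidding (code for vertex $v$)

**Input:** A schedule $\alpha_0\ge\cdots\ge\alpha_T=0$. **Output:** A value $x(v)$.

1. Set $y_t(v):=\hat\Delta(v)^{-\alpha_t}$ for all $t$, and $x_0(v):=y_0(v)$.
2. For $t:=0$ to $T$:
   - (a) Send $x_t(v)$ to all neighbors, and compute $z_t(v):=\sum_{u\in N(v)}x_t(u)$. The vertex $v$ is *white* if $z_t(v)<1$ and *black* otherwise.
   - (b) If $t<T$ and $v$ is white, send the bid $y_t(v)$ to all neighbors.
   - (c) If $t<T$, let $L_t(v)$ be the sum of the bids received, and set $x_{t+1}(v):=x_t(v)\max\{1,L_t(v)\}$.
   - (d) If $t=T$ and $v$ is white, send a request to one neighbor.
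3. Output $x(v):=1$ if a request was received, and $x(v):=\min\{1,x_T(v)\}$ otherwise.

---

First, we illustrate the algorithm for known $\Delta$ and the exact schedule with $T=1$, which is $(\frac13,0)$. Every vertex starts with the value $\Delta^{-1/3}$, so the white vertices are those of degree less than $\Delta^{1/3}$. A vertex with $d$ white neighbors then takes the value $\max\{\Delta^{-1/3},d\Delta^{-2/3}\}$, which is at least 1 if $d\ge\Delta^{2/3}$. After this step, every vertex has fewer than $\Delta^{2/3}$ white neighbors, so at most $\Delta^{2/3}\gamma^*$ requests are sent. Three rounds are used, and Theorem 2 gives the ratio $3\Delta^{2/3}$.

Second, we prove the lemmas needed for the approximation ratio. Let $W_t$ be the set of white vertices in iteration $t$. Since the values never decrease, $W_0\supseteq\cdots\supseteq W_T$. For $u\in W_0$, let $\tau(u)$ be the last $t$ with $u\in W_t$. We write $L_t(v)=\sum_{u\in N(v)\cap W_t}y_t(u)$ for all $t\le T$, including $t=T$. The size of the output is at most
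$$\Phi=\sum_v x_T(v)+|W_T|.$$

**Lemma 2.** *For every vertex $v$ and all $t\le m\le T$, we have $L_t(v)\ge\Delta^{\alpha_m-\alpha_t}L_m(v)$. Moreover, if $L_m(v)>0$, then*
$$\prod_{t<m}\max\{1,L_t(v)\}<\Delta^{\alpha_0}.$$

**Proof of Lemma 2.** The first claim follows from $W_m\subseteq W_t$ and $y_t(u)/y_m(u)=\hat\Delta(u)^{\alpha_m-\alpha_t}\ge\Delta^{\alpha_m-\alpha_t}$. If $L_m(v)>0$, then $v$ has a neighbor in $W_m$, so $x_m(v)<1$. The product equals $x_m(v)/x_0(v)$, and $x_0(v)\ge\Delta^{-\alpha_0}$. $\square$

**Lemma 3.** *The quantity $\Phi-\sum_v x_0(v)$ is at most each of*
$$\sum_{t=0}^T\sum_{u\in W_t}y_t(u)\qquad\text{and}\qquad 2\sum_{u\in W_0}y_{\tau(u)}(u).$$

**Proof of Lemma 3.** Suppose that $t<T$ and $L_t(v)>1$. We divide the increase $x_{t+1}(v)-x_t(v)$ among the white neighbors of $v$ in proportion to their bids. Such a neighbor $u$ pays
$$y_t(u)\,\frac{x_{t+1}(v)-x_t(v)}{L_t(v)}\le y_t(u)\min\{x_t(v),\,x_{t+1}(v)-x_t(v)\}.$$
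In total, $u\in W_t$ pays at most $y_t(u)\min\{z_t(u),z_{t+1}(u)-z_t(u)\}$ in iteration $t<T$. In iteration $T$, each $u\in W_T$ pays $1=y_T(u)$. The payments add up to $\Phi-\sum_v x_0(v)$.

Since $z_t(u)<1$ for $u\in W_t$, the payment of $u$ in iteration $t$ is at most $y_t(u)$. This proves the first bound. The bids are nondecreasing, so the payments of $u$ before iteration $\tau=\tau(u)$ add up to at most $y_\tau(u)(z_\tau(u)-z_0(u))\le y_\tau(u)$. Adding its last payment proves the second bound. $\square$

**Lemma 4.** *Under the exact schedule, $L_m(v)\le\Delta^{\beta_T}$ for all $v$ and all $m\le T$.*

**Proof of Lemma 4.** Write $\beta=\beta_T$ and $p_t=p_t(\beta)$. If $p_m=1$, then $y_m(u)\le\Delta^\beta/\hat\Delta(u)$, and the claim follows from (4).

Suppose that $p_m<1$ and $L_m(v)>\Delta^\beta$. By Lemma 2, $L_t(v)\ge\Delta^{\beta+p_m-p_t}$ for $t<m$. The equality in Lemma 1(i) then gives
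$$\prod_{t<m}\max\{1,L_t(v)\}\ge\Delta^{1-\beta}=\Delta^{\alpha_0}.$$
This contradicts Lemma 2. $\square$

**Lemma 5.** *Under the uniform schedule, every vertex $v$ satisfies*
$$\sum_{u\in N(v)\cap W_0}y_{\tau(u)}(u)\le\Delta^{1/k}+\ln\Delta .$$

**Proof of Lemma 5.** Put $g=\Delta^{1/T}$ and $h=2k+1$, so that $g^h=\Delta^{1/k}$ and $T=h(h-1)/2$. Write $L_t=L_t(v)$ and $\ell_t=\log_g\max\{1,L_t\}$. By (4), $L_0\le1$ and $\ell_0=0$. By Lemma 2, $\ell_{t+1}\le\ell_t+1$.

We may assume that $L_0>0$. Let $m$ be the last index with $L_m>0$. Lemma 2 gives $\sum_{t<m}\ell_t<h(h-1)/2$. If $\ell_m>h$, then $m>h$ and $\ell_{m-i}>h-i$ for $1\le i\le h$, which is impossible. Hence
$$\sum_{t=0}^T\ell_t\le\frac{h(h+1)}2. \tag{5}$$

Arrange the $\ell_t$ as $s_1\ge\cdots\ge s_{T+1}=0$. The original sequence starts at 0 and rises by at most 1 in each step, so $s_{i+1}\ge s_i-1$. Let $s_i^*=(h+1-i)_+$. We claim that $\sum_{i\le j}s_i\le\sum_{i\le j}s_i^*$ for every $j$. At a first violating index $j$, we would have $s_j>s_j^*$, and hence $s_i\ge s_i^*$ for all $i>j$. This contradicts (5).

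By convexity, $g^{s_i^*}-g^{s_i}\ge(\ln g)\,g^{s_i}(s_i^*-s_i)$. The coefficients $g^{s_i}$ are positive and nonincreasing, so summation by parts gives $\sum_i g^{s_i}\le\sum_i g^{s_i^*}$. Thus $\sum_{t=1}^TL_t\le\sum_{i=1}^h g^i+T$.

Finally, $y_{t-1}(u)\ge y_t(u)/g$, and telescoping gives
$$\begin{aligned}
\sum_{u\in N(v)\cap W_0}y_{\tau(u)}(u)&=L_0+\sum_{t=1}^T\sum_{u\in N(v)\cap W_t}\big(y_t(u)-y_{t-1}(u)\big)\\
&\le1+\Big(1-\frac1g\Big)\Big(\sum_{i=1}^hg^i+T\Big)\le g^h+T\ln g=\Delta^{1/k}+\ln\Delta.\qquad\square
\end{aligned}$$

We now establish the feasibility, the approximation ratio and the running time of Algorithm 1.

**Theorem 1.** *The output of Algorithm 1 is a fractional TDS.*

**Proof of Theorem 1.** A vertex in $W_T$ has a neighbor with output 1. Any other vertex $u$ satisfies $\sum_{v\in N(u)}x(v)\ge\min\{1,z_T(u)\}=1$. $\square$

**Theorem 2.** *Whether or not $\Delta$ is known, the size of the output of Algorithm 1 is at most $\Phi$, and*

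*(a) $\Phi\le(T+2)\Delta^{\beta_T}\gamma^*$ under the exact schedule;*

*(b) $\Phi\le(1+2\Delta^{1/k}+2\ln\Delta)\gamma^*$ under the uniform schedule.*

**Proof of Theorem 2.** In case (a), (4) gives $\sum_v x_0(v)\le\Delta^{\beta_T}\gamma^*$. By Lemma 4 and (2), $\sum_{u\in W_t}y_t(u)\le\Delta^{\beta_T}\gamma^*$ for each of the $T+1$ values of $t$. The first bound of Lemma 3 now gives the claim.

In case (b), (4) gives $\sum_v x_0(v)\le\gamma^*$. By Lemma 5 and (2), $\sum_{u\in W_0}y_{\tau(u)}(u)\le(\Delta^{1/k}+\ln\Delta)\gamma^*$. The second bound of Lemma 3 completes the proof. $\square$

To compare (b) with [1], put $\lambda=\Delta^{1/k}$. Then $2\ln\Delta\le k(\lambda^2-1)$, and hence $1+2\lambda+2\ln\Delta<k(1+\lambda)\lambda$ for all $k\ge2$.

**Theorem 3.** *Algorithm 1 can be executed in $2T+1$ rounds if $\Delta$ is known, and in $2T+3$ rounds otherwise. Under the uniform schedule, $4k^2+2k+1$ rounds suffice even if $\Delta$ is unknown.*

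**Proof of Theorem 3.** Each of the $T+1$ iterations takes two rounds. If $\Delta$ is known, then all values $x_0(v)$ are equal and known, so the first round can be omitted. Otherwise, one additional round is used to compute the estimates. Under the uniform schedule, $L_0\le1$ everywhere, so $x_1=x_0$ and iteration 0 can be omitted. This leaves $2T+1=4k^2+2k+1$ rounds. $\square$

**Remark 1.** Messages of $O(\log\Delta)$ bits suffice if the ratio is doubled. A bid is sent as the integer $\hat\Delta(v)$. A value $x_t(v)\in[1/\Delta,\Delta]$ is rounded down to a power of two for transmission, and the colors are decided from the rounded values. Black vertices are still covered, and a neighbor of a white vertex still has value less than 1. The only change is that a white vertex satisfies $z_t<2$, which doubles the bounds in Lemma 3.

Standard randomized rounding, as used in [4], needs no additional round.

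**Corollary 1.** *If $\Delta$ is known, a randomized algorithm computes in $2T+1$ rounds a TDS of expected size at most $(T+3)(1+\ln\Delta)\Delta^{\beta_T}\gamma^*$.*

**Proof of Corollary 1.** By (2), $n\le\Delta\gamma^*$, so for $T=0$ we take all vertices. For $T\ge1$, run the exact schedule. Each vertex $v$ joins the set independently with probability $\min\{1,x_T(v)\ln\Delta\}$ and announces its decision together with $x_T(v)$. In the last round, every vertex with no neighbor in the set asks one neighbor to join. A vertex outside $W_T$ does so with probability at most $1/\Delta$. The expected size is therefore at most $(1+\ln\Delta)\Phi+n/\Delta$, and Theorem 2(a) applies. $\square$

## 5. Lower Bound for the TDS Problem

In this section, we construct a graph in which certain vertices look, on average, like vertices that are abundant in other graphs with small optimum. A good algorithm must give them small values, and then some constraint is violated. The construction has $T+1$ steps, and each step defeats two more rounds.

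Fix a power of two $H\ge2$ with $2H\le\Delta$. A *system* $F$ is a finite bipartite multigraph whose vertices are of two types: *servers*, of degree exactly $H$, and *clients*, of degree between 1 and $H$. A *cover* is a set of servers that contains a neighbor of every client. For any set $D$ of servers, let
$$\operatorname{cost}(F,D)=|D|+\frac{\text{number of servers of }F}{H}.$$

We describe local views by color refinement. Let $c_{-1}(v)$ be the type of $v$. Let $c_{j+1}(v)$ consist of the type of $v$ and the multiset of the colors $c_j$ of its neighbors, counted with edge multiplicity. We call $c_j(v)$ the *color of depth $j$*. These colors are unrelated to white and black, and they can be compared across graphs. The color $c_0(v)$ determines the degree of $v$, and by induction $c_{j+1}(v)$ determines $c_j(v)$.

For a vertex set $S$, the vector $\operatorname{hist}_d(S)$ counts the vertices of $S$ of each color of depth $d$. The *$d$-profile* of $S$ is $\operatorname{hist}_d(S)/|S|$. A nonnegative vector $\nu$, indexed by the colors of depth $d$, has *price at most $\pi$* if there are a system $F$, a cover $D$ and a positive integer $M$ such that
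$$\operatorname{hist}_d(V(F)\setminus D)\ge M\nu\qquad\text{and}\qquad\operatorname{cost}(F,D)\le M\pi .$$
The first inequality is coordinatewise. We call $(F,D,M)$ a *witness*.

Firstly, we pass from algorithms to functions of colors.

**Lemma 6.** *Let $r\ge1$. Suppose that an $r$-round algorithm computes a fractional TDS of expected size at most $\rho\gamma_t$ on all graphs of maximum degree at most $\Delta$. For every finite family of systems, there is a function $\varphi\ge0$ on the colors of depth $r$ such that every system $F$ in the family satisfies the following.*

*(i) For each client $u$, we have $\sum_{v\in N(u)}\varphi(c_r(v))\ge1$, where neighbors are counted with multiplicity.*

*(ii) For each cover $D$, we have $\sum_{v\in V(F)}\varphi(c_r(v))\le2\rho\operatorname{cost}(F,D)$.*

**Proof of Lemma 6.** Form $\hat F$ from $H$ disjoint copies of $F$ by joining the $H$ copies of each server into a clique. The degrees of $\hat F$ are at most $2H-1\le\Delta$. By induction on $j$, the color of depth $j$ in $\hat F$ of a copy of $v$ is a function of $c_j(v)$, and this function does not depend on $F$. All copies of a cover $D$, together with two copies of each server, form a TDS of $\hat F$. Its size is at most $2H\operatorname{cost}(F,D)$.

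Next we remove short cycles. Free groups are residually finite [20]. Hence the free group on the edges of $\hat F$ has a finite quotient $\Lambda$ in which no nonempty reduced word of length at most $2r+1$ is trivial. Orient the edges arbitrarily. On $V(\hat F)\times\Lambda$, join $(u,\xi)$ to $(v,\xi e)$ for every edge $e$ from $u$ to $v$ and every $\xi\in\Lambda$. A cycle in this lift spells a reduced word that is trivial in $\Lambda$, so the lift is simple and has girth greater than $2r+1$. Lifting preserves colors, and the preimage of a TDS is a TDS.

By taking disjoint copies, we may assume that the lifts of all members of the family have the same number $n$ of vertices. Run the algorithm on them, with uniformly random identifiers and uniformly random numberings of the edges at each vertex.

The ball of radius $r$ around a vertex is a tree. The color of depth $r$ of its center determines this rooted tree and the degrees of all its vertices. Indeed, an isomorphism between two such balls can be built from the root by matching vertices at distance $i$ that have the same color of depth $r-i$. The children of two matched vertices can again be matched, because their parents have equal colors. Therefore, the expected output of a vertex lying above $v$ is a function $\varphi(c_r(v))$, common to the whole family.

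Taking expectations in the constraint of a client gives (i). Suppose that each vertex of $\hat F$ has $J$ preimages. Then the expected size of the output is $JH\sum_v\varphi(c_r(v))$, while $\gamma_t\le2JH\operatorname{cost}(F,D)$. This gives (ii). $\square$

Secondly, we define the objects of the induction. Fix a positive integer $K$. A *stage of depth $d\ge0$* consists of a system $A$, a nonempty set $C$ of clients called the *core*, and pairwise disjoint sets $S_1,\ldots,S_K,D$ of servers. Each *layer* $S_a$ has a *width* $w_a$, which is a power of two, and a number $\pi_a>0$. We require three conditions.

- **(S1)** Every client in $C$ has exactly $K$ edges, one to each layer. Every server in $S_a$ has exactly $w_a$ edges to $C$. Every client outside $C$ has a neighbor in $D$.
- **(S2)** The $d$-profile of $S_a$ has price at most $\pi_a$.
- **(S3)** $\operatorname{cost}(A,D)\le\sum_a\pi_a|S_a|$.

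The *weight* of the stage is $\Psi=\sum_a\pi_a$. Note that $|S_a|=|C|/w_a$.

Choose a witness $(F_a,D_a,M_a)$ for each layer. A disjoint union of copies of a stage is a stage with the same widths, profiles and weight. We may therefore assume that $M_a$ divides $|S_a|$ for all $a$.

The next lemma lowers the widths without changing what the clients see up to depth $d+1$. We call this operation *thinning*.

**Lemma 7.** *For a stage of depth $d$, there are vectors $\nu_{a,w}$, one for each layer $a$ and each power of two $w$ with $1\le w\le w_a$, with the following property. For every choice of such powers $w'_a\le w_a$, there is a system $A'$ with the same core $C$ and with sets $S'_1,\ldots,S'_K,D'$ such that:*

*(i) conditions (S1) and (S3) hold with the widths $w'_a$ and the original numbers $\pi_a$;*

*(ii) the $(d+2)$-profile of $S'_a$ is $\nu_{a,w'_a}$;*

*(iii) every client in $C$ has the same color of depth $d+1$ in $A'$ as in $A$.*

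**Proof of Lemma 7.** For each pair $(a,w)$, we fix the following operation once and for all. Put $\kappa=w_a/w$, and add $(\kappa-1)|S_a|/M_a$ new copies of $F_a$. By the definition of a witness, we can give each $s\in S_a$ its own $\kappa-1$ *twins*. These are servers of the new copies, outside the copies of $D_a$, that have the same color of depth $d$ as $s$.

Divide the edges from $s$ to $C$ into $\kappa$ blocks of size $w$. Leave one block in place, and assign the other blocks to the twins, one to each. For a twin $s'$, choose a bijection between the edges at $s$ and the edges at $s'$ that preserves the color of depth $d-1$ of the client end. It exists because $c_d(s)=c_d(s')$. For each edge $su$ in the block assigned to $s'$, let $s'u'$ be the corresponding edge, and replace these two edges by $su'$ and $s'u$. The new layer $S'_a$ consists of $S_a$ and all the twins.

To obtain $A'$, perform the operations $(a,w'_a)$ for all $a$. They involve disjoint sets of edges and preserve all degrees. Let $D'$ be the union of $D$ and all the new copies of the sets $D_a$.

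No edge at $D'$ is moved, so every client outside $C$ has a neighbor in $D'$. Each server of $S'_a$ holds exactly one block, so (S1) holds. The operation on layer $a$ adds at most $(\kappa-1)|S_a|\pi_a=(|S'_a|-|S_a|)\pi_a$ to the cost, so (S3) holds as well.

Now compare the colors before and after the exchanges. Around every vertex, the multiset of old colors of depth $d-1$ is unchanged. Around every client, the same is true at depth $d$. By induction on the depth, all colors of depth at most $d$ are preserved, and so are the colors of depth $d+1$ of all clients. This proves (iii).

The new color of depth $d+2$ of a server in $S'_a$ is thus determined by the old colors of depth $d+1$ of its new neighbors. These neighbors depend only on the operation $(a,w'_a)$. Hence the $(d+2)$-profile of $S'_a$ depends only on $(a,w'_a)$, which proves (ii). $\square$

Thinning is used twice in the induction step. Thinning almost all sufficiently wide layers produces the new witnesses. Thinning a randomly chosen assignment of layers produces the new stage.

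**Lemma 8.** *Let $T\ge0$ and $Z=(T+1)^2$, and let $1\le b\le P$ be powers of two. Consider a stage of depth $d$ and weight $\Psi$, and let $n(w)$ be the number of its layers of width at least $w$. Suppose that $n(b)=K$ and $n(P)\ge T+2$. Let $Q$ be a set of at most $T+1$ powers of two, all greater than $b$.*

*Then there is a stage of depth $d+2$ with all widths in $Q\cup\{b\}$ in which, for each $w\in Q$, exactly $\lfloor n(w)b/(Zw)\rfloor$ layers have width at least $w$. Its weight is at most*
$$\Big(1+\frac1{T+1}\Big)^2\Big(\Psi+\frac bP\Big).$$

**Proof of Lemma 8.** Let $q_1>\cdots>q_j$ be the elements of $Q$, and let $q_{j+1}=b$. Put
$$I_i=\{a:w_a\ge q_i\},\qquad n_i=|I_i|,\qquad\Gamma=\frac{T+2}{T+1}\Big(\frac\Psi b+\frac1P\Big).$$
By Lemma 7(i), every thinning to widths at least $b$ satisfies
$$\operatorname{cost}(A',D')\le|C|\,\Psi/b. \tag{6}$$

*The witnesses.* We claim that, if $I_i\ne\emptyset$, then $\sum_{a\in I_i}\nu_{a,q_i}$ has price at most $q_i\Gamma$.

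Choose $T+2$ layers of width at least $P$. For each chosen layer $a^*$, thin all layers in $I_i\setminus\{a^*\}$ to width $q_i$, and keep the other widths. Then $D'\cup S_{a^*}$ is a cover, and by (6) its cost is at most $|C|(\Psi/b+1/P)$. The vertices outside this cover have a histogram that is at least
$$\frac{|C|}{q_i}\sum_{a\in I_i\setminus\{a^*\}}\nu_{a,q_i}.$$
In the disjoint union of these $T+2$ systems, each $a\in I_i$ is omitted at most once. The union is therefore a witness with $M=(T+1)|C|/q_i$, which proves the claim.

*The new stage.* Put $n'_0=0$, $n'_i=\lfloor n_ib/(Zq_i)\rfloor$ for $1\le i\le j$, and $n'_{j+1}=K=n_{j+1}$. This sequence is nondecreasing, and $n'_i\le n_i$. Call the integers in $(n'_{i-1},n'_i]$ the *$i$-th group*.

Let $\Sigma$ be the set of permutations $\sigma$ of $\{1,\ldots,K\}$ that map the $i$-th group into $I_i$ for every $i$. For $\sigma\in\Sigma$ and each $a$ in the $i$-th group, thin layer $\sigma(a)$ to width $q_i$ and rename it $a$. The new stage is the disjoint union of the resulting systems over all $\sigma\in\Sigma$. It has the required widths and satisfies (S1), provided that $\Sigma\ne\emptyset$.

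Choose $\sigma(1),\sigma(2),\ldots$ in turn, each uniformly among the unused permitted values. Since $I_1\subseteq I_2\subseteq\cdots$, an index $a$ in the $i$-th group always has exactly $n_i-a+1\ge1$ choices. Thus $\Sigma\ne\emptyset$, and this process samples $\Sigma$ uniformly.

When a nonempty $i$-th group is reached, $f_i=n_i-n'_{i-1}$ members of $I_i$ are unused. By symmetry, each $\sigma(a)$ in this group is uniform among them. Hence the new layer $a$ has the $(d+2)$-profile
$$\mathbb E\,\nu_{\sigma(a),q_i}\le\frac1{f_i}\sum_{a'\in I_i}\nu_{a',q_i}.$$
Multiplying $M$ by $f_i$ in the witness above shows that (S2) holds with $\pi'_a=q_i\Gamma/f_i$.

Let $C'$ be the new core. The new layer $a$ has $|C'|/q_i$ servers, so it contributes $|C'|\Gamma/f_i\ge|C'|\Gamma/K$ to the right-hand side of (S3). By (6), the cost of the new stage is at most $|C'|\Psi/b\le|C'|\Gamma$. This proves (S3).

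Finally, summing over the nonempty groups, the new weight is
$$\Gamma\sum_iq_i\,\frac{n'_i-n'_{i-1}}{n_i-n'_{i-1}}\le\Gamma\sum_iq_i\,\frac{n'_i}{n_i}\le\Gamma b\Big(1+\frac jZ\Big).$$
Since $j\le T+1$, this is at most the stated bound. $\square$

We can now prove the lower bound. The recurrence (3), which governs the algorithm, also guarantees that enough wide layers survive every step.

**Theorem 4.** *Let $T\ge0$ and $\Delta\ge2$. Suppose that a randomized algorithm computes in $2T+2$ rounds a fractional TDS of expected size at most $\rho\gamma_t$ on all graphs of maximum degree at most $\Delta$. Then*
$$\rho\ge\frac{\Delta^{\beta_T}}{240(T+3)^3}.$$

**Proof of Theorem 4.** Write $\beta=\beta_T$, $p_t=p_t(\beta)$ and $Z=(T+1)^2$. A single edge shows that $\rho\ge1$, so we may assume that $\Delta^\beta>240(T+3)^3$.

Let $H$, $\mu$ and $P_t$ be the largest powers of two with
$$H\le\Delta/2,\qquad\mu\le H^\beta/(2Z),\qquad P_t\le H^{p_t}\quad(0\le t\le T).$$
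Then $\mu>\Delta^\beta/(16Z)>1$ and $H=P_0\ge\cdots\ge P_T\ge\mu$. Put $b_t=P_t/\mu$ and $K=H/\mu$.

Stage 0 is the complete bipartite graph with $H$ clients and $K$ servers. All clients are in the core, each server is a layer of width $H$, and $D=\emptyset$. In the complete bipartite graph with $H$ clients and $H$ servers, a single server is a cover of cost 2. The other $H-1$ servers have the same color of depth 0 as the servers of stage 0. So we may take $\pi_a=4/H\ge2/(H-1)$. The cost of stage 0 is $K/H$, so (S3) holds. This stage has depth 0 and weight $\Psi_0=4/\mu$.

For $t=0,\ldots,T$, we obtain stage $t+1$ from stage $t$ by Lemma 8, with
$$P=P_t,\qquad b=b_t,\qquad Q=\{P_m:\ 0\le m\le T,\ P_m>b_t\}.$$
We check its two hypotheses. All widths in stage $t$ are at least $b_t$, because the sequence $b_t$ is nonincreasing and $b_0\le H$.

For the second hypothesis, induction on $t$ shows that the number of layers of width at least $P_m$ in stage $t$ is
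$$\Big\lfloor K\Big/\prod_{s<t:\ P_m>b_s}\frac{ZP_m}{b_s}\Big\rfloor .$$
Here we use that the factors are integers, so that successive floors can be combined. If the product is empty, all $K$ layers have width at least $P_m$. Each factor satisfies
$$\frac{ZP_m}{b_s}=\frac{Z\mu P_m}{P_s}\le H^{\beta+p_m-p_s}.$$
For $m=t$, Lemma 1(i) therefore bounds the product by $H^{1-\beta}$. Since $K\ge2ZH^{1-\beta}$, stage $t$ has at least $2Z\ge T+2$ layers of width at least $P_t$, as required.

With $\theta=(1+\frac1{T+1})^2$, the weights satisfy $\Psi_{t+1}\le\theta(\Psi_t+1/\mu)$. Hence
$$\Psi_t\le\theta^t(t+4)/\mu\le e^2(t+4)/\mu\qquad(0\le t\le T+1). \tag{7}$$

Stage $T+1$ has depth $r=2T+2$. Apply Lemma 6 to its system and to the witnesses of its layers. Let $\bar\varphi_a$ be the average of $\varphi(c_r(v))$ over its layer $S_a$. By (S2) and Lemma 6(ii), $\bar\varphi_a\le2\rho\pi_a$.

All servers of a layer have the same number of edges to the core. Averaging Lemma 6(i) over the core therefore gives
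$$1\le\sum_a\bar\varphi_a\le2\rho\Psi_{T+1}\le\frac{2\rho e^2(T+5)}\mu .$$
We conclude that
$$\rho\ge\frac{\Delta^\beta}{32e^2(T+1)^2(T+5)}\ge\frac{\Delta^\beta}{240(T+3)^3}.\qquad\square$$

Together with Theorems 1–3, this proves (1). We end with two consequences.

**Corollary 2.** *Suppose that $\Delta$ is known, and let $\Delta\to\infty$.*

*(a) For a fixed integer $k\ge2$, the least number of rounds in which the ratio $O(\Delta^{1/k})$ is attainable for fractional TDS is exactly $2\min\{T:\beta_T\le1/k\}+1$. This number lies between $4k^2-6k+3$ and $4k^2-2k+1$.*

*(b) If $\ln\rho=\omega(\ln\ln\Delta)$ and $\ln\rho=o(\ln\Delta)$, then the least number of rounds in which the ratio $\rho$ is attainable is $(4+o(1))(\ln\Delta/\ln\rho)^2$. This holds for fractional TDS, and for integral TDS with randomized algorithms and expected ratio.*

**Proof of Corollary 2.** Part (a) follows from (1) and Lemma 1(iii).

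For (b), fix $c>0$, and put $r=\lceil c(\ln\Delta/\ln\rho)^2\rceil$ and $T=\lceil r/2\rceil-1$. Lemma 1(iii) gives $\Delta^{\beta_T}=\rho^{2/\sqrt c+o(1)}$. Both $T+3$ and $1+\ln\Delta$ are $\rho^{o(1)}$. By (1) and Corollary 1, the best ratio in $r$ rounds is $\rho^{2/\sqrt c+o(1)}$ for both problems. For large $\Delta$, this is less than $\rho$ if $c>4$ and greater than $\rho$ if $c<4$. $\square$

**Corollary 3.** *For the ordinary fractional dominating set problem with known $\Delta$, the ratio $(T+2)(\Delta+1)^{\beta_T}$ is attainable deterministically in $2T$ rounds. No randomized algorithm with $2T+1$ rounds has a ratio below $\Delta^{\beta_T}/(480(T+3)^3)$.*

**Proof of Corollary 3.** For the upper bound, replace open neighborhoods by closed ones and $\Delta$ by $\Delta+1$ in Section 4. The proofs are unchanged. In step 2(d), a white vertex chooses itself, which saves one round.

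For the lower bound, we use the same stages with $r=2T+1$. Every TDS is a dominating set, so Lemma 6 still holds, except that the sum in (i) includes the term $\varphi(c_r(u))$. As before, the layers of stage $T+1$ contribute at most $2\rho e^2(T+5)/\mu$ to the average of this sum over the core.

It remains to bound the average of the new term. By Lemma 7(iii), the cores of stages $T$ and $T+1$ have the same $(2T+1)$-profile. In stage $T$, the set $D$ together with a layer of width at least $P_T\ge\mu$ is a cover. By (S3), its cost is at most $|C|(\Psi_T+1/\mu)$. Add this system to the family in Lemma 6. By Lemma 6(ii) and (7), the new term has average at most $2\rho e^2(T+5)/\mu$. The bound of Theorem 4 therefore loses only a factor of 2. $\square$

## 6. Conclusions

We replaced the nested loops of [1,4] by a single multiplicative update. Within the round bound of [1], this lowers the ratio for fractional TDS from $k(1+\Delta^{1/k})\Delta^{1/k}$ to $1+2\Delta^{1/k}+2\ln\Delta$. With the exact schedule and known $\Delta$, the same algorithm has the optimal exponent for every number of rounds.

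Several questions remain. The two sides of (1) differ by a factor polynomial in $T$, so they do not give the leading constant in the number of rounds for polylogarithmic or constant ratios. We do not know whether the two additional rounds for unknown $\Delta$ are necessary, or whether the logarithmic factor in Corollary 1 can be removed. It would also be interesting to find the exact exponents for graphs with vertex weights.

## Abbreviations

| | |
|---|---|
| TDS | Total dominating set |
| $\gamma_t$ | Minimum size of a total dominating set |
| $\gamma^*$ | Minimum size of a fractional total dominating set |
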